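# Time–Size Trade-offs for Recurrent Sigmoidal Neural Networks Subject to Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network can iterate a chaotic map $l$ times in $O(l)$ steps. We ask how much time additional nodes can save when the units are noisy. The networks have $k$ sigmoidal, linear, and product units with arbitrary real weights and exponents. Every summand and every product suffers a random relative error, and every sigmoid an additive one. The errors are independent, with a symmetric unimodal law of scale between $2^{-b}$ and $1$. We prove that approximating the $l$th iterate of the logistic map within any error below $1/2$ takes time $\Omega(l/\log(kb))$. For fixed size and fixed noise this is linear in $l$. Conversely, once $k$ exceeds a fixed power of $l$, time $O(1+l/\log k)$ suffices for all noise of magnitude at most $1/10$. In this range the bounds agree up to a constant factor whenever $b\le k$. For a family derived from the tent map they do so for all $k$ above a constant.

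## 1 Introduction

Lower bounds on the running time of analog networks are hard to obtain when the weights are arbitrary real numbers. Schmitt (2002) proved one for recurrent networks of sigmoidal, linear, and product units: with $k$ nodes, computing the $l$th iterate $f_l$ of the logistic map takes time $\Omega(l^{1/4}/k)$, whereas a fixed network needs only $O(l)$ steps. He suggested that similar bounds hold for approximate and for noisy computation. Besides the gap in the exponent, his result leaves a much wider gap in the role of $k$. Counting zeros by the method of Khovanskii (1991) leads only to the order $\sqrt l/k$. Indeed, an argument that sees only the size $kt$ of the network unfolded over $t$ steps can say nothing for $k\ge l$. It cannot exclude that polynomially many nodes finish in constant time.

More is known for other units. Telgarsky (2016) bounded the oscillations of networks with piecewise polynomial units, and Chatziafratis et al. (2020) and Bu et al. (2020) connected such bounds with periodic orbits and topological entropy. For rectifier networks this yields time $\Omega(l/\log k)$. Sigmoids with bounded weights can be treated by rational or piecewise polynomial approximation (Siu et al., 1994; Li et al., 2026). As Li et al. point out, unbounded weights obstruct this approach because they amplify the approximation error. For noisy networks, Maass and Orponen (1998) and Maass and Sontag (1999) restrict the languages that can be recognized, and Fathollah Pour and Ashtiani (2023) use total variation distance to bound the sample complexity independently of the weights. These three works do not concern the time needed to process a real input.

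We prove that a noisy network of size $k$ and precision $b$, as defined in Section 2, needs time $\Omega(l/\log(kb))$ to approximate $f_l$. No bound is placed on weights, exponents, or node values. The size enters only through its logarithm, and the noise level $2^{-b}$ only through its double logarithm. For small enough constant error, the bound extends to every polynomial interval map of positive entropy. We also construct networks that attain time $O(1+l/\log k)$ although each operation may err by ten percent. For polynomial maps they require $k$ to be at least a fixed power of $l$. For a family derived from the tent map, any size above a constant will do. The lower bound relies on the noise and makes no assertion about noise-free networks.

## 2 Noisy Analog Computation in Recurrent Neural Networks

We use the general recurrent networks of Schmitt (2002) with one input. A network of *size* $k$ has computation nodes $y_1,\dots,y_k$ with fixed initial values, and an input node that holds $x\in\mathbb R$ throughout. Below, each occurrence of $\xi$ at each node and time step is an independent copy of one random variable, the *noise*. The noisy weighted sum of node $i$ is

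$$u_i(t)=\sum_{j=1}^k(1+\xi_j)\,w_{ij}y_j(t)+(1+\xi_{k+1})\,v_ix-(1+\xi_{k+2})\,\theta_i .\tag{1}$$

According to its type, the node is updated by

$$y_i(t+1)=\begin{cases}u_i(t)&\text{(linear unit)},\\ \sigma(u_i(t))+\xi&\text{(sigmoidal unit)},\\ (1+\xi)\,x^{v_i}\prod_j y_j(t)^{w_{ij}}&\text{(product unit)},\end{cases}\tag{2}$$

where $\sigma(z)=1/(1+e^{-z})$. The parameters $w_{ij},v_i,\theta_i$ are arbitrary reals. We put $0^0=1$. Negative powers of zero and non-integer powers of negative numbers are given the value $0$; they do not occur in our constructions.

The noise has *precision* $b$, for an integer $b\ge2$, if $\mathbb E|\xi|\le1$ and $\xi$ has a density that is symmetric, nonincreasing on $[0,\infty)$, and at most $2^b$. Examples are the uniform law on $[-\eta,\eta]$ and the centered Gaussian of standard deviation $\eta$, for $2^{-b}\le\eta\le1$. Slicing the density horizontally gives a representation

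$$\xi=WV,\qquad \mathbb E[1/W]\le2^{b+1},\tag{3}$$

where $V$ is uniform on $[-1,1]$ and $W>0$ is independent of $V$. The inequality holds because the density of $WV$ tends to $\mathbb E[1/(2W)]$ at the origin. We call the noise *moderate* if it is symmetric and $|\xi|\le1/10$.

A network *approximates* $f:I\to\mathbb R$ *within $\varepsilon$ in time $t$* if some node $y_i$ satisfies

$$\Pr\big[\,|y_i(t)-f(x)|\le\varepsilon\,\big]\ge2/3\qquad\text{for every }x\in I.$$

The output node and time must be fixed in advance, since otherwise a few constant nodes would approximate every bounded function. We write $\log$ for the logarithm to base 2 and $\phi^l$ for the $l$th iterate of a map $\phi$.

We need two published results, one for the upper and one for the lower bounds.

**Proposition 1.** (see Hesse et al., 2002) *The sum and the product of $n$ integers of $n$ bits each, and the comparison of two such integers, are computed by threshold circuits of constant depth and size $n^{O(1)}$.*

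**Proposition 2.** (Misiurewicz, 1979; see also Ruette, 2017) *If a continuous map $\phi:[0,1]\to[0,1]$ has positive topological entropy, then there are $r\ge1$ and disjoint nondegenerate closed intervals $I_0,I_1$ such that both $\phi^r(I_0)$ and $\phi^r(I_1)$ contain $I_0\cup I_1$.*

Two classical facts are also used. Markov's inequality states that a polynomial $Q$ of degree at most $d$ satisfies $\max_J|Q'|\le(2d^2/|J|)\max_J|Q|$ on an interval $J$. Further, given laws $\mu_1,\dots,\mu_n$ on $\mathbb R$, successive maximal couplings yield a random sequence $z_1,\dots,z_n$ with these marginals and

$$\mathbb E\,\#\{j:z_j\ne z_{j+1}\}=\sum_j d_{\rm TV}(\mu_j,\mu_{j+1}),\tag{4}$$

where $d_{\rm TV}$ is the total variation distance.

## 3 Bounds on Computing Time under Noise

Let $f_l:[0,1]\to[0,1]$ be the $l$th iterate of the logistic map $x\mapsto4x(1-x)$. With the tent map $\Lambda(u)=1-|2u-1|$ we define a second family,

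$$g_l(x)=\Lambda^l(\log x),\qquad x\in[1,2].$$

We begin with upper bounds. They rest on the fact that relative errors are harmless to a number $u$ stored as $e^{Nu}$ with $N$ large. This change of scale is known as Maslov dequantization (see Viro, 2001).

By a *rectifier network* we mean a noise-free recurrent network in which each node computes either an affine function of the input and the node values, or $u^+=\max(u,0)$ for one node value $u$. Such a network computes a continuous piecewise linear function of one variable with $n$ pieces in three steps with $O(n)$ nodes.

**Lemma 3.** *Let $0<\varepsilon<1$. Suppose that for all $x\in I\subseteq(0,\infty)$ a rectifier network of size $n$ with input $\ln x$ holds $f(x)\in[0,1]$ in a fixed node at time $t$. Then a network of $n+O_\varepsilon(1)$ linear and product units approximates $f$ within $\varepsilon$ in time $t+5$ under any moderate noise.*

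*Proof.* Append to the rectifier network a piecewise linear function $\psi$ with $|e^{\psi(z)}-z|\le\varepsilon/4$ on $[0,1]$. Represent each node $u_i$ by a node $y_i$ with initial value $e^{Nu_i(0)}$. Add a linear unit $y_0$ with zero weights, threshold $-e^N$, and initial value $e^N$.

An affine node $\sum_jw_ju_j+v\ln x+\theta$ becomes the product unit $x^{Nv}y_0^\theta\prod_jy_j^{w_j}$. A node $u_j^+$ becomes the linear unit $y_j+1$, whose noisy value lies between $0.9\max(y_j,1)$ and $2.2\max(y_j,1)$. All values stay positive, and the numbers $N^{-1}\ln y_i$ follow the update rule of the rectifier network with error $O(1/N)$ per step. That rule has a Lipschitz constant independent of $N$ and $x$. Hence, for large $N$, the node $y$ representing $\psi(f(x))$ at time $t+3$ always satisfies $|y^{1/N}-f(x)|\le\varepsilon/2$.

Finally, let $n'$ product units compute $y^{1/N}$, and let a linear unit average them. Given $y$, the result has mean $y^{1/N}$ and variance $O(1/n')$. By Chebyshev's inequality, $n'=O(\varepsilon^{-2})$ suffices. □

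**Lemma 4.** *For each $0<\varepsilon<1$ there is $k_0$ such that, for all $k\ge k_0$ and all $l$, a network of size at most $k$ approximates $g_l$ within $\varepsilon$ in time $O(1+l/\log k)$ under any moderate noise.*

*Proof.* On $[0,1]$ we can write $\Lambda^m(z)=\sum_{j=0}^{2^m-1}c_j(z-j2^{-m})^+$. Build a rectifier network, with all initial values $0$, in which a node $z$ is fed back to itself through this expression in three steps. Let a node $a$ compute $\log x$, let $a'$ copy $a$, and add $a-a'$ to the update of $z$. This term equals $\log x$ at time 1 and vanishes at all other times. Thus $z(2+3i)=\Lambda^{mi}(\log x)$.

A second such module, without feedback, performs the remaining $l\bmod m$ iterations. The size is $O(2^m)$ and the time is at most $3l/m+5$. Choose $m=\lfloor\frac12\log k\rfloor$ and apply Lemma 3. □

The next construction uses bit extraction in blocks (see Bartlett et al., 2019) and a median of shifted copies (Lu et al., 2021).

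**Lemma 5.** *Let $\phi$ be a polynomial of degree $d\ge2$ that maps $[0,1]$ into itself, and let $0<\varepsilon<1$. There is a constant $C$ such that, for all $l$ and all $k\ge(2l)^C$, a network of size at most $k$ approximates $\phi^l$ on $[0,1]$ within $\varepsilon$ in time $O(1+l/\log k)$ under any moderate noise. The constants depend only on $\phi$ and $\varepsilon$.*

*Proof.* We describe a rectifier network without cycles, so that its time is its depth. Let $L\ge2$ be a Lipschitz constant of $\phi$ on $[0,1]$. Choose $q=O(l)$ such that $lL^l2^{-q}$ is a sufficiently small multiple of $\varepsilon$. Let $1\le m\le l$ be a parameter, and let $n$ be the least multiple of $m$ with $n\ge2q$.

The network first computes $u=(\ln x+q)^+/(2q)\in[0,1/2]$. Every $\tilde u$ with $|\tilde u-u|\le2^{-n}$ satisfies $|e^{2q\tilde u-q}-x|=O(2^{-q})$.

Put $\gamma=2^{-n}/10$, and assume for the moment that $u$ has distance at least $\gamma$ from $2^{-n}\mathbb Z$. The function $H(z)=(z/\gamma)^+-(z/\gamma-1)^+$ is the unit step outside $(0,\gamma)$. Hence the first $m$ binary digits of $u$ and the fractional part of $2^mu$ are affine functions of $u$ and the values $H(u-j2^{-m})$, $0<j<2^m$. We repeat this with the fractional part, for $n/m$ rounds in all. In each round the argument has distance at least $\gamma$ from $2^{-m}\mathbb Z$. So we obtain the first $n$ digits of $u$, which define $\tilde u$.

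From here on the computation is Boolean. A threshold gate with integer argument $z$ is simulated by $(z+1)^+-z^+$, so Proposition 1 lets us evaluate polynomials in constant depth. A Taylor polynomial of the exponential function of degree $O(q)$, with coefficients rounded to $q^{O(1)}$ bits, yields a $q$-bit number in $[0,1]$ within $O(2^{-q})$ of $x$.

For $m'\le m$, the polynomial $\phi^{m'}$ has degree at most $d^m$ and coefficients of magnitude $2^{O(d^m)}$. It can therefore be evaluated with error $O(2^{-q})$, and the result rounded to a $q$-bit number in $[0,1]$, in constant depth and size $(qd^m)^{O(1)}$. After $\lceil l/m\rceil$ such stages we have $\phi^l(x)$ with error $O(lL^l2^{-q})\le\varepsilon/2$. An affine node converts the digits into a real value.

To remove the assumption on $u$, run three copies on the numbers $u+j2^{-n}/3$, $j=0,1,2$. At most one of these is closer than $\gamma$ to $2^{-n}\mathbb Z$, and the others yield $|\tilde u-u|\le2^{-n}$. The median of the three results, which takes $O(1)$ nodes, therefore lies in $[0,1]$ and within $\varepsilon/2$ of $\phi^l(x)$.

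The network has depth $O(l/m)$ and size $(ld^m)^{O(1)}$. Take $m=\min(l,\lfloor c\log k\rfloor)$ for a small constant $c>0$, and apply Lemma 3 with error $\varepsilon/2$. The simulation also works for $x=0$. Only the node for $\ln x+q$ reads the input, and its product unit then outputs $0$. Only one linear unit reads this node, and its output $1+\xi$ correctly represents the value $0$. □

We turn to the main result, which limits how often the behavior of any noisy network can change with its input.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Consider a network of size $k$ with noise of precision $b$, a node $y_i$, a time $t\ge1$, and a number $a\in\mathbb R$. Let $p(x)$ be the probability that $y_i(t)>a$ on input $x$. Then all real numbers $x_1<\dots<x_n$ satisfy*

$$\sum_{j=1}^{n-1}|p(x_{j+1})-p(x_j)|\le(kb)^{Ct}.$$

The idea is to run the network on all $n$ inputs at once. The noise may be correlated across inputs in any way, as long as each single run has the right law. We choose the correlation so that the logarithms of the absolute node values are *exactly* piecewise polynomial in $\ln|x|$, with a degree that does not grow in time. Product units preserve this form whatever their exponents are. At the other units the noise absorbs the error of a polynomial approximation, so that no error remains for large weights to amplify. For piecewise constant functions, a coupling of this kind is the layered multishift coupler of Wilson (2000). Constants would cost a factor of order $2^b$ per step here, whereas polynomials cost a power of $b$.

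Assume for now that the inputs are nonzero and have the same sign. We use the variable $s=\ln|x|$ and denote the finite set of its values by $X$. Put

$$D=b+\lceil\log(k+2)\rceil+10,\qquad\delta=2^{-D}.$$

A *block* is a set of consecutive points of $X$. A function is *simple* on a block if it has there one of the forms $0$, $e^{P(s)}$, or $-e^{P(s)}$, where $P$ is a real polynomial of degree at most $D$. Constants and $x$ are simple. The *cost* of a function is the least number of blocks that partition its domain and on each of which it is simple. When an interval is cut at a point of $X$, that point is assigned to one of the two sides. By $\|h\|_I$ we denote the supremum of $|h|$ on an interval $I$ plus the total variation of $h$ on $I$.

**Lemma 7.** *Let $h(\tau)$ be one of the functions $e^\tau$ on $(-\infty,0]$, $\sigma(e^\tau)$ on $\mathbb R$, or $\sigma(-e^\tau)$ on $\mathbb R$. Let $P$ be a polynomial of degree at most $D$ that maps a compact interval into the domain of $h$. Then this interval can be cut into $O(D^2)$ intervals $I$, each with a polynomial $Q$ of degree at most $D^2$ such that $\|h\circ P-Q\|_I\le\delta$.*

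*Proof.* The function $h$ is monotone. On each of the rays $\tau\le-D$ and $\tau\ge D$ that lies in its domain, it is within $e^{-D}$ of its limit. There this constant approximates $h$ with norm at most $2e^{-D}\le\delta$.

On the unit disc around any point of its domain, $h$ is holomorphic and bounded by 3. For $e^\tau$ this is clear. For the sigmoids, $u=e^\tau$ has $|\arg u|\le1$. So either $|\operatorname{Im}u|\le\pi/2$, or $\operatorname{Re}u\ge\pi/(2\tan1)>1$. In both cases $|1+e^{-u}|\ge1/2$, whence $|\sigma(u)|\le2$ and $|\sigma(-u)|=|1-\sigma(u)|\le3$.

Divide the rest of the domain into $O(D)$ intervals of length $1/2$. On each, the Taylor polynomial of degree $D$ at the midpoint has a remainder of norm at most $\sum_{j>D}9\cdot4^{-j}\le\delta$.

If $P$ is constant, the claim is trivial. Otherwise cut at the zeros of $P'$ and at the preimages under $P$ of the $O(D)$ division points. On each resulting interval, $P$ is monotone and a single approximating polynomial applies. Composition with a monotone function does not increase the norm. □

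**Lemma 8.** *Let $Y$ be a function on a compact interval $I$, and let $Q$ be a polynomial of degree at most $D^2$ with $|Q|\le2$ on $I$ and $\|Y-Q\|_I\le\delta$. For every $\omega>0$ there is a random function $Z$ on $X\cap I$ such that each $Z(s)$ is uniformly distributed on $[Y(s)-\omega,Y(s)+\omega]$ and the expected cost of $Z$ is $O(D^7(1+\delta/\omega))$.*

*Proof.* We may assume that $I$ has positive length. Put $\lambda_0=32(\omega+\delta)$. Unless $Q$ is constant, cut $I$ at the zeros of $Q'$ and wherever $|Q|$ equals one of $\lambda_0,2\lambda_0,4\lambda_0,\dots$. At most $D$ of these values are attained, so we get $O(D^3)$ intervals $J$. Each falls under one of two cases.

*Case 1: $Q$ is monotone and $|Q|\le\lambda_0$ on $J$.* The required laws at two points $s,s'$ have distance at most $|Y(s)-Y(s')|/(2\omega)$. Couple them by (4). The expected number of changes of $Z$ is at most $(2\lambda_0+\delta)/(2\omega)=O(1+\delta/\omega)$. Between changes $Z$ is constant, hence simple.

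*Case 2: $\lambda\le|Q|\le2\lambda$ on $J$ for some $\lambda\in[\lambda_0,2]$.* Put $r=|J|/(20D^4)$ and divide $J$ into $40D^4$ equal parts. Consider one of them, $[s_0-r/4,s_0+r/4]$. Repeated use of Markov's inequality gives $|Q^{(j)}(s_0)|\le2\lambda(2D^4/|J|)^j$. Therefore, for complex $\zeta$ with $|\zeta-s_0|\le r$,

$$|Q(\zeta)-Q(s_0)|\le2\lambda(e^{1/10}-1)\le\lambda/4 .$$

For these $\zeta$ and complex $|z|\le\lambda/4$, the quotient $(Q(\zeta)+z)/Q(s_0)$ is within $1/2$ of 1. Its principal logarithm is holomorphic in both variables and has modulus at most 1. Let $P_z(\zeta)$ be the Taylor polynomial of this logarithm in $\zeta$, of degree $D$, at $s_0$. Its coefficients are holomorphic in $z$ and real for real $z$. For $|\zeta-s_0|\le r/2$ the remainder is at most $\sum_{j>D}2^{-j}=\delta$. Define

$$F(\zeta,z)=Q(s_0)\,e^{P_z(\zeta)},\qquad G(\zeta,z)=F(\zeta,z)-Q(\zeta)-z .$$

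For each fixed real $z$, the function $F(\cdot,z)$ is simple. For $|\zeta-s_0|\le r/2$ and $|z|\le\lambda/4$ we have $|G|\le\frac52\lambda(e^\delta-1)\le3\lambda\delta$. On the smaller domain $|\zeta-s_0|\le r/4$, $|z|\le\lambda/8$, Cauchy's estimates yield

$$|\partial_zG|\le24\delta,\qquad|\partial_\zeta G|\le12\lambda\delta/r,\qquad|\partial_\zeta\partial_zG|\le96\delta/r.\tag{5}$$

For $s$ in our part and real $|z|\le\lambda/8$, let

$$T_s(z)=F(s,z)-Y(s)=z+G(s,z)+Q(s)-Y(s).$$

Then $T_s'\ge1/2$ and $|T_s(z)-z|\le3\lambda\delta+\delta\le\lambda/8-\omega$. So $T_s$ maps an interval $K_s$ of length at most $4\omega$ bijectively onto $[-\omega,\omega]$. Let $\mu_s$ be the law with density $T_s'/(2\omega)$ on $K_s$. If $z$ has law $\mu_s$, then $F(s,z)$ has exactly the law required of $Z(s)$.

For consecutive points $s,s'$ of $X$ in our part, put $\alpha=\sup|T_s-T_{s'}|$ and $\beta=\sup|T_s'-T_{s'}'|$. Every $z\in K_s\setminus K_{s'}$ has $|T_s(z)|>\omega-\alpha$. Hence

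$$d_{\rm TV}(\mu_s,\mu_{s'})\le\mu_s(K_s\setminus K_{s'})+\frac{|K_s|\,\beta}{2\omega}\le\frac\alpha\omega+2\beta .$$

The part has length $r/2$. By (5) and $\|Y-Q\|_I\le\delta$, the numbers $\alpha$ add up to at most $6\lambda\delta+\delta\le13\delta$, and the numbers $\beta$ to at most $48\delta$.

Choose variables $z_s$ with laws $\mu_s$ as in (4), and set $Z(s)=F(s,z_s)$. The expected number of changes of $z_s$ is at most $13\delta/\omega+96\delta$, and between changes $Z$ is simple. Summing over the $O(D^7)$ parts and the intervals of Case 1 proves the claim. □

*Proof of Theorem 6.* We construct, step by step, random functions $y_1(t),\dots,y_k(t)$ on $X$ whose joint law at each single point is that of the network on the corresponding input. At time 0 they are constant. Condition on the construction up to time $t$, and consider a block on which all $k$ functions are simple. We treat each node with fresh, independent randomness. All cuts and couplings are explicit and depend measurably on the earlier choices.

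*Product units.* Use one value of $\xi$ for the whole block. Every base has constant sign there, and a real linear combination of polynomials of degree at most $D$ again has degree at most $D$. So the new value is simple.

*Weighted sums.* Let $A_j=\pm e^{P_j}$, $1\le j\le\nu$, be those summands of (1), without their noise factors, that do not vanish on the block. We have $\nu\le k+2$, and for $\nu=0$ the sum is simple. Otherwise cut the convex hull of the block at the zeros of all nonzero differences $P_j-P_{j'}$. This gives $O(k^2D)$ intervals. On each of them one polynomial, say $P_1$, is largest throughout.

For such an interval, write $\xi_1=WV$ as in (3), and draw $W,\xi_2,\dots,\xi_\nu$ once for all its points. Put

$$B=1+\sum_{j\ge2}|1+\xi_j|,\qquad Y=\frac1B\Big(1+\sum_{j\ge2}(1+\xi_j)\frac{A_j}{A_1}\Big),\qquad\omega=\frac WB .$$

The weighted sum equals $BA_1(Y+\omega V)$. Apply Lemma 7 to each $e^{P_j-P_1}$ and take the common refinement, which has $O(kD^2)$ intervals. The coefficients in $Y$ have absolute values adding up to 1. So on each of these intervals $I$ there is a polynomial $Q$ of degree at most $D^2$ with $\|Y-Q\|_I\le\delta$ and $|Q|\le1+\delta$.

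Take $Z$ from Lemma 8. Then $BA_1Z$ has the law of (1) at every point, and it is simple wherever $Z$ is. Since $B$ and $W$ are independent,

$$\mathbb E[\delta/\omega]=\delta\,\mathbb E[B]\,\mathbb E[1/W]\le\delta\cdot2(k+2)\cdot2^{b+1}\le1 .$$

The weighted sum therefore has expected cost $O(k^2D\cdot kD^2\cdot D^7)=O(k^3D^{10})$. This settles the linear units.

*Sigmoidal units.* First construct the weighted sum $u$ as above. On a block where $u$ is simple, $Y=\sigma(u)$ is either the constant $1/2$ or a function covered by Lemma 7. Draw a fresh $W$ for the additive noise, and apply Lemma 8 with $\omega=W$ on each of the $O(D^2)$ intervals. Again $\mathbb E[\delta/\omega]\le1$, so the expected cost grows by a factor $O(D^9)$, to $O(k^3D^{19})$.

Given the past, the new values at each point are independent across nodes and have the laws prescribed by (2). So the joint law at each point is correct at time $t+1$.

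A common refinement of $k$ partitions into blocks has at most as many blocks as these partitions have together. Hence one step multiplies the expected number of blocks by at most $M=O(k^4D^{19})$, and at time $t$ this number is at most $M^t$.

Within a block, the condition $y_i(t)>a$ is either constant or compares a polynomial of degree at most $D$ with a constant. Its truth value thus changes at most $2D$ times. Now $|p(x_{j+1})-p(x_j)|$ is at most the probability that the truth value changes between these two inputs. The sum in the theorem is therefore at most $(2D+1)M^t$.

For arbitrary inputs, treat the negative and the positive ones separately. At most two further terms occur, so the sum is at most $2(2D+1)M^t+2$. Since $D=O(kb)$ and $kb\ge2$, this is at most $(kb)^{Ct}$. □

The proof remains valid if the weights change from step to step, or if the product units are exact. In particular, it covers layered feedforward networks of width $k$ and depth $t$. The time bounds now follow by counting oscillations.

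**Corollary 9.** *Consider networks of size $k$ with noise of precision $b$.*

*(a) Approximating $f_l$ or $g_l$ within any $\varepsilon<1/2$ requires time at least $c\,l/\log(kb)$, where $c>0$ is an absolute constant.*

*(b) For every polynomial $\phi:[0,1]\to[0,1]$ of positive topological entropy there are $\varepsilon_\phi,c_\phi>0$ such that approximating $\phi^l$ within $\varepsilon_\phi$ requires time at least $c_\phi l/\log(kb)$.*

*Proof.* Suppose there are two numbers, more than $2\varepsilon$ apart, that the target function attains in each of $n\ge1$ intervals with disjoint interiors. Then $t\ge1$. Let $a$ be the mean of the two numbers. Each interval contains a point with $p\le1/3$ and a point with $p\ge2/3$. Theorem 6 gives $n\le3(kb)^{Ct}\le(kb)^{(C+2)t}$.

For (a), both functions attain 0 and 1 on each of their $2^l$ intervals of monotonicity.

For (b), take $r,I_0,I_1$ from Proposition 2 and write $l=mr+j$ with $0\le j<r$. Pulling back $I_0$ and $I_1$ repeatedly yields $2^m$ disjoint intervals whose images under $\phi^{mr}$ contain $I_0$. None of the polynomials $\phi^0,\dots,\phi^{r-1}$ is constant. So for small enough $\varepsilon_\phi$, each of them takes two values on $I_0$ that are more than $2\varepsilon_\phi$ apart. Thus we may take $n=2^{\lfloor l/r\rfloor}$, which together with $t\ge1$ gives the claim. □

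Combining this with Lemmas 4 and 5 determines the optimal time.

**Corollary 10.** *Let the noise be moderate and of precision $b\le k$. The least time in which a network of size at most $k$ can approximate the following functions is $\Theta(1+l/\log k)$:*

*(a) $g_l$ within $1/4$, for all $k\ge k_0$;*

*(b) $f_l$ within $1/4$, for all $k\ge(2l)^C$;*

*(c) $\phi^l$ within $\varepsilon_\phi$, for all $k\ge(2l)^C$, where $\phi$ is any polynomial self-map of $[0,1]$ with positive topological entropy.*

*The constants are absolute in (a) and (b), and depend only on $\phi$ in (c).*

## 4 Conclusions and Perspectives

We have shown that $k$ noisy units speed up the iteration of a chaotic polynomial map by a factor of at most $O(\log(kb))$, whatever the weights and exponents are. For fixed size and fixed noise, the resulting time bound is linear in $l$. In the ranges of Corollary 10, the optimal time has the same order for uniform noise of any magnitude between $2^{-k}$ and $1/10$, and it is attained without sigmoidal units. Tolerance to large noise is bought with very large node values, so it does not conflict with the limitations known for bounded state spaces.

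For the logistic map and small $k$, a question remains. At fixed size and fixed noise we have the lower bound $\Omega(l)$ for both $f_l$ and $g_l$, but a matching construction only for $g_l$. We also do not know whether the dependence on $b$ is necessary.

Removing the noise from Theorem 6 altogether would have strong consequences. A noise-free network evaluates a sum of products of sparse polynomials in four steps. A bound of $k^{O(t)}$ on its level crossings would therefore prove the real $\tau$-conjecture of Koiran (2011), which implies that the permanent has no constant-free arithmetic circuits of polynomial size. Briquel and Bürgisser (2020) have established that conjecture on average over Gaussian coefficients. For worst-case weights, Corollary 9 shows how fragile any fast network must be: if networks of size polynomial in $l$ compute $f_l$ in constant time, then noise of magnitude $2^{-2^{\Omega(l)}}$ already makes them fail.
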